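\documentclass[12pt, a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\leff}{\lambda_{\mathrm{eff}}}

\begin{document}
\begin{center}
\large{\bf Coordinate Descent for MCP/SCAD Penalized Least Squares Needs Log-Log Many Warm Starts to Predict Like the Lasso}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}\vspace{5mm}

\noindent\begin{minipage}{\textwidth}
{\bf Abstract:}
Coordinate descent (CD) for MCP/SCAD penalized least squares is usually run through $K$ penalty levels, each started from the previous output. We determine how well its output predicts when the design is only assumed to have normalized columns. We prove that it satisfies the slow-rate oracle inequality of the Lasso, with leading constant one and an explicit effective penalty level determined by the grid. For signals of $\ell_1$ norm at most $R$ and noise level $\omega\ll R$, the best choice of $K$ levels has worst-case squared error of order
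$\omega R\,(R/\omega)^{1/(2^{K+1}-1)}$.
The lower bound holds even for levels chosen with knowledge of the signal. In the usual scaling, one, two and three levels give the rates $n^{-1/3}$, $n^{-3/7}$ and $n^{-7/15}$, and $\log_2\log(R/\omega)+O(1)$ levels are necessary and sufficient for the Lasso rate $n^{-1/2}$. The bounds match up to constants over a deterministic class of noise vectors, and up to one logarithmic factor for Gaussian noise.
\end{minipage}
\\[5mm]
\hbox to\textwidth{\hrulefill}\par

\section{Introduction}
Suppose that we observe
\begin{equation}\label{model}
b=Ax^{\ast}+\xi ,
\end{equation}
with an unknown signal $x^{\ast}\in\mathbb{R}^{p}$, noise $\xi\in\mathbb{R}^n$, and a design $A\in\mathbb{R}^{n\times p}$ whose columns satisfy $\|A_i\|_2=1$. No other condition is placed on $A$ in this paper. The Lasso \cite{tib} needs none in order to predict well: if $\lambda\ge\|A^T\xi\|_\infty$, then every minimizer $x_{L}$ of $\frac12\|Ax-b\|_2^2+\lambda\|x\|_1$ obeys the \emph{slow rate}
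\begin{equation}\label{slow}
\|A(x_{L}-x^{\ast})\|_2^2\le4\lambda\|x^{\ast}\|_1 .
\end{equation}
See \cite{rt} for this bound and its optimality, and \cite{bcdd} for analogues for greedy algorithms.

To avoid shrinking large coefficients, one often minimizes instead
\begin{equation}\label{obj}
F_\lambda(x)=L(x)+P_\lambda(x),\quad L(x)=\frac12\|Ax-b\|_2^2,\quad P_\lambda(x)=\sum_{i=1}^p\rho_{\lambda,\tau}(x_i).
\end{equation}
Here $\rho_{\lambda,\tau}(t)=\lambda^2\varphi(|t|/\lambda)$ and $\varphi(0)=0$. The MCP \cite{mcp}, with $\tau>1$, and the SCAD penalty \cite{scad}, with $\tau>2$, correspond respectively to
\[
\varphi'(s)=\Big(1-\frac s\tau\Big)_+\qquad\text{and}\qquad\varphi'(s)=\min\Big\{1,\frac{(\tau-s)_+}{\tau-1}\Big\}.
\]
A standard solver is cyclic coordinate descent (CD) \cite{bh,sparsenet}. Jiao, Li, Liu and Lu \cite{jlll} proved that, on every design with normalized columns, its iterates converge linearly provided that they have an accumulation point. Since $F_\lambda$ is not convex, the limit depends on the initial point. In practice one starts from zero and passes through levels $\lambda_1>\dots>\lambda_K$, using each output as a warm start for the next level. We ask two questions in the generality of \cite{jlll}. \emph{Does the point found in this way keep the guarantee \eqref{slow}? If so, how many levels does it take?}

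The statistical theory known to us does not answer them. The guarantees for local solutions in \cite{lw,fz}, and for warm-started algorithms in \cite{wlz,zlz}, assume restricted or sparse eigenvalue conditions. The latter two papers use geometric grids, and hence logarithmically many levels. Zhang and Zhang \cite{zz} bound the prediction error of the global minimizer under a null consistency condition, but CD need not find that point. For arbitrary designs, the closest work is that of Zhang, Wainwright and Jordan \cite{zwj}. They prove a lower bound of the order of the slow rate for the worst local minimizer of any separably penalized least squares criterion, and for a local descent method with random initialization. They give no corresponding upper bound for MCP or SCAD.

We answer both questions. Let $\omega$ be the noise level, which is of order $\sigma\sqrt{\log p}$ for $N(0,\sigma^2I)$ noise. Theorem \ref{thm:grid} shows that warm-started CD satisfies a bound like \eqref{slow} on every design, with $\lambda$ replaced by
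\begin{equation}\label{leff}
\leff=\lambda_K+\omega^2\sum_{j=1}^K\frac{\lambda_{j-1}-\lambda_j}{\lambda_j^2},
\end{equation}
where $\lambda_0$ is any number with $\lambda_0\ge\max\{\lambda_1,\|A^Tb\|_\infty\}$. It also shows that this dependence on the grid is sharp. The first term in \eqref{leff} is the usual bias. The sum measures the noise fitted by spurious variables, which enter when the level drops abruptly and are too large to be shrunk afterwards. Theorem \ref{thm:K} determines the best possible error with $K$ levels. Table \ref{tab} states the resulting rates in the usual statistical scaling. For each fixed $K$, they are polynomially slower than the lower bound $n^{-1/2}$ of \cite{zwj}.

\begin{table}[h]
\centering
\caption{Worst-case order of $n^{-1}\|A(\hat x-x^\ast)\|_2^2$ for the best $K$ levels, up to logarithmic factors. Here $\sigma=1$, $\|x^\ast\|_1\le\sqrt n$, $2n\le p\le n^{O(1)}$, and $\tau$ is fixed.}\label{tab}
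\vspace{2mm}
\begin{tabular}{lccccc}
\hline
levels & $1$ (cold start) & $2$ & $3$ & $K$ & $\log_2\log n$\\ \hline
rate \rule{0pt}{18pt}& $n^{-1/3}$ & $n^{-3/7}$ & $n^{-7/15}$ & $n^{-\frac{2^K-1}{2^{K+1}-1}}$ & $n^{-1/2}$\\ \hline
\end{tabular}
\end{table}

The main step is a recursion that carries the objective value from one level to the next. We also use Maurey's random rounding \cite{pisier} and a subsequence argument of Jones \cite{jones}. Nearly opposite pairs of columns, which occur in our lower bounds, were used in \cite{zwj}. Doubly exponential grids, and exponents of the same form as ours, are familiar from batched bandit problems \cite{prcs,ghrz}.

Section 2 describes the algorithm and proves the two theorems. Section 3 concludes.

\section{Prediction error analysis of CD}

\subsection{Coordinate descent with warm starts}
The function $t\mapsto\frac12(t-c)^2+\rho_{\lambda,\tau}(t)$ is strongly convex with modulus $2\theta$, where $2\theta=1-1/\tau$ for MCP and $2\theta=1-1/(\tau-1)$ for SCAD. Its minimizer $S_\lambda(c)$ satisfies
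\begin{equation}\label{thr}
\begin{gathered}
S_\lambda(c)=0\ \text{ if }|c|\le\lambda,\qquad S_\lambda(c)=c\ \text{ if }|c|\ge\tau\lambda,\\
|c-S_\lambda(c)|\le\min\{|c|,\lambda\}.
\end{gathered}
\end{equation}
We apply $S_\lambda$ to vectors coordinatewise. One sweep of CD at level $\lambda$ maps $x^{k-1}$ to $x^k$ by
\begin{equation}\label{sweep}
x_i^k=S_\lambda\Big(A_i^T\Big(b-\sum_{l<i}x_l^kA_l-\sum_{l>i}x_l^{k-1}A_l\Big)\Big),\qquad i=1,\dots,p.
\end{equation}
The subdifferential $\partial P_\lambda(x)$ consists of the vectors $g$ with $g_i=\lambda\,\mathrm{sgn}(x_i)\varphi'(|x_i|/\lambda)$ when $x_i\ne0$, and $|g_i|\le\lambda$ when $x_i=0$. Also $\partial F_\lambda=\nabla L+\partial P_\lambda$. As observed in \cite{jlll}, the optimality conditions of the updates \eqref{sweep} say that
\begin{equation}\label{dk}
d^k\in\partial F_\lambda(x^k),\qquad\text{where}\quad d_i^k=\sum_{l>i}A_i^TA_l\,(x_l^k-x_l^{k-1}).
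\end{equation}
We use this vector to decide when to leave a level.

\begin{algorithm}[H]\caption{Coordinate descent with $K$ levels}\label{alg}
\begin{algorithmic}
\State Input: levels $\lambda_1,\dots,\lambda_K>0$, parameter $\tau$, tolerance $\varepsilon>0$. Set $x^{(0)}=0$.
\For{$j=1,\dots,K$}
\State From $x^0=x^{(j-1)}$, perform the sweeps \eqref{sweep} with $\lambda=\lambda_j$.
\State At the first $k\ge1$ with $\|d^k\|_\infty\le\lambda_j/4$ and $(d^k)^Tx^k\le\varepsilon$, set $x^{(j)}=x^k$.
\EndFor
\State Output: $\hat x=x^{(K)}$.
\end{algorithmic}
\end{algorithm}

No accumulation point is needed for this algorithm to be well defined.

\begin{Proposition}\label{stop}
Algorithm \ref{alg} terminates, and $F_{\lambda_j}(x^{(j)})\le F_{\lambda_j}(x^{(j-1)})$ for all $j$.
\end{Proposition}
\begin{proof}
Fix a level $\lambda$ and put $\Delta_k=\|x^k-x^{k-1}\|_2$. As in \cite{jlll}, strong convexity in each coordinate gives $F_\lambda(x^{k-1})-F_\lambda(x^k)\ge\theta\Delta_k^2$, and $|A_i^TA_l|\le1$ gives $\|d^k\|_2\le p\Delta_k$. Hence $E=\sum_k\Delta_k^2$ is finite, and $\|x^k\|_2\le\|x^0\|_2+\sqrt{kE}$. Since $\sum_k1/k$ diverges, $\liminf_k\sqrt k\,\Delta_k=0$. Thus $\|d^k\|_2(1+\|x^k\|_2)\to0$ along a subsequence (compare \cite{jones}), and the stopping test is met.
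\end{proof}

If CD converges at every level, one may instead take $x^{(j)}$ to be the limit. Then $0\in\partial F_{\lambda_j}(x^{(j)})$, and all results below hold with $\varepsilon=0$ and the same proofs.

\subsection{Preliminaries on the penalty, the noise and the design}
For both penalties, $\varphi$ is concave and $(1-s)_+\le\varphi'(s)\le1$. It follows that $P_\lambda$ is even and subadditive, and that
\begin{equation}\label{cap}
\frac{\lambda^2}{2}\sum_i\min\Big\{1,\frac{|x_i|}\lambda\Big\}\le P_\lambda(x)\le\lambda\|x\|_1 .
\end{equation}
We first bound the objective value that a nearly stationary point carries to a lower level.

\begin{Proposition}\label{transfer}
Suppose that $d\in\partial F_\lambda(x)$, $\|d\|_\infty\le\lambda/4$ and $d^Tx\le\varepsilon$. For every $y\in\mathbb{R}^p$ and $0<q\le1$,
\[
F_{q\lambda}(x)\le q^2F_\lambda(x)+(1-q^2)\Big(L(y)+\varepsilon+\frac54\lambda\|y\|_1-\frac12\|A(x-y)\|_2^2\Big).
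\]
\end{Proposition}
\begin{proof}
Write $d=\nabla L(x)+g$ with $g\in\partial P_\lambda(x)$, and put
\[
D=g^Tx=\sum_i\lambda|x_i|\varphi'(|x_i|/\lambda)\ge0 .
\]
Concavity gives $\varphi(s/q)\le\varphi(s)+(1/q-1)s\varphi'(s)$. Take $s=|x_i|/\lambda$, multiply by $q^2\lambda^2$ and sum over $i$. Since $q-q^2\le1-q^2$, we get $P_{q\lambda}(x)\le q^2P_\lambda(x)+(1-q^2)D$, that is,
\begin{equation}\label{mix}
F_{q\lambda}(x)\le q^2F_\lambda(x)+(1-q^2)\big(L(x)+D\big).
\end{equation}
As $L$ is quadratic and $\|d-g\|_\infty\le5\lambda/4$,
\begin{align*}
L(y)&=L(x)+(d-g)^T(y-x)+\tfrac12\|A(x-y)\|_2^2\\
&\ge L(x)+D-\varepsilon-\tfrac54\lambda\|y\|_1+\tfrac12\|A(x-y)\|_2^2 .
\end{align*}
Substitute this bound on $L(x)+D$ into \eqref{mix}.
\end{proof}

Next we specify the noise. Let $\Pi_T$ be the orthogonal projection onto the span of the columns $A_i$, $i\in T$.

\begin{Definition}
A vector $\xi$ is \textbf{$\omega$-admissible} for $A$ if $\|\Pi_T\xi\|_2\le\frac\omega4\sqrt{|T|}$ for every $T\subseteq\{1,\dots,p\}$. In particular, $\|A^T\xi\|_\infty\le\omega/4$.
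\end{Definition}

This is the usual event in the analysis of $\ell_0$ penalization. Part (a) below shows that it does not restrict the design, and part (b) is a form of the null consistency of \cite{zz}.

\begin{Proposition}\label{noise}
\begin{enumerate}[(a)]
\item Let $\xi\sim N(0,\sigma^2I)$, $0<\delta<1$ and
\begin{equation}\label{omega}
\omega=8\sigma\sqrt{\log(3p/\delta)} .
\end{equation}
For every $A$, the vector $\xi$ is $\omega$-admissible with probability at least $1-\delta$.
\item If $\xi$ is $\omega$-admissible, then $\xi^TAz\le\frac18\|Az\|_2^2+\frac12P_\omega(z)$ for all $z\in\mathbb{R}^p$.
\item Partition the rows into groups, and suppose that each column of $A$ is either a standard basis vector or constant on every group. Suppose that on each group $\xi$ either vanishes, or equals $\omega/6$ on half of the rows and $-\omega/6$ on the other half. Then $\xi$ is $\omega$-admissible.
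\end{enumerate}
\end{Proposition}
\begin{proof}
(a) The variable $\|\Pi_T\xi\|_2^2/\sigma^2$ is chi-squared with at most $|T|$ degrees of freedom. So $\mathbb{E}\exp(\|\Pi_T\xi\|_2^2/(4\sigma^2))\le2^{|T|/2}$. By Markov's inequality, the condition for $T$ fails with probability at most $(\sqrt2\,\delta/(3p))^{|T|}$. The sum over nonempty $T$ is at most $e^{\delta/2}-1\le\delta$.

(b) Define a random vector $Z$ with independent coordinates. If $|z_i|\ge\omega$, let $Z_i=z_i$. Otherwise let $Z_i=\omega\,\mathrm{sgn}(z_i)$ with probability $|z_i|/\omega$, and $Z_i=0$ with the remaining probability. Put $s=\sum_i\min\{1,|z_i|/\omega\}$. Then $\mathbb{E}Z=z$ and $\mathbb{E}\|Z\|_0=s$. Since the columns have unit norm,
\[
\mathbb{E}\|AZ\|_2^2=\|Az\|_2^2+\sum_i\mathrm{Var}(Z_i)\le\|Az\|_2^2+\omega^2s .
\]
Admissibility, applied to the support of $Z$, gives
\[
\xi^TAZ\le\frac\omega4\sqrt{\|Z\|_0}\,\|AZ\|_2\le\frac18\big(\|AZ\|_2^2+\omega^2\|Z\|_0\big).
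\]
Taking expectations over $Z$ yields $\xi^TAz\le\frac18\|Az\|_2^2+\frac14\omega^2s$. Now use \eqref{cap}.

(c) Fix $T$, and let $U$ be the set of rows $i$ such that $e_i$ is one of the columns indexed by $T$. Those columns lie in the span of the orthogonal system formed by the $e_i$, $i\in U$, and the indicators of the nonempty sets $Q\setminus U$, where $Q$ ranges over the groups. Let $k=|Q\cap U|$ and $l=|Q\setminus U|>0$. Since $\xi$ sums to zero on $Q$, we have $|\sum_{i\in Q\setminus U}\xi_i|\le\frac\omega6\min\{k,l\}$. The squared projection of $\xi$ onto the indicator of $Q\setminus U$ is therefore at most $k\omega^2/36$. Summing over the orthogonal system gives $\|\Pi_T\xi\|_2^2\le2|U|\omega^2/36\le|T|\omega^2/16$.
\end{proof}

Last, we introduce the designs used for the lower bounds. For $v\in\mathbb{R}^N$ and $r>0$ with $\|v\|_2\le r$, let
\[
B(v,r)=\big[\,I_{N+1},\ a^+,\ a^-\,\big],\qquad a^{\pm}=\begin{pmatrix}v/r\\[2pt] \pm\sqrt{1-\|v\|_2^2/r^2}\end{pmatrix}.
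\]
All columns have unit norm. The signal attached to $B(v,r)$ has coefficient $r/2$ on each of $a^+$ and $a^-$, and zero elsewhere. Its $\ell_1$ norm is $r$, and its image is $(v,0)$. We call the first $N$ rows the \emph{signal rows}.

\begin{Definition}
A level $\lambda$ is \textbf{blind} for the design $B(v,r)$ and the data $b$ if $|(a^\pm)^T(b-S_\lambda(b))|\le\lambda$ for both signs.
\end{Definition}

\begin{Proposition}\label{trap}
Run Algorithm \ref{alg} on $B(v,r)$, possibly with further copies of $a^\pm$ appended. If all levels are blind, then every sweep at level $\lambda_j$ ends at $(S_{\lambda_j}(b),0)$. In particular, the final fitted vector is $S_{\lambda_K}(b)$.
\end{Proposition}
\begin{proof}
Suppose that the coefficients of all copies of $a^\pm$ vanish at the start of a sweep at level $\lambda$, as they do initially. The first $N+1$ columns are orthonormal, so \eqref{sweep} sets their coefficients to $S_\lambda(b)$. Each copy of $a^\pm$ then receives the coefficient $S_\lambda((a^\pm)^T(b-S_\lambda(b)))$, which is zero by \eqref{thr}. The claim follows by induction.
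\end{proof}

\subsection{Prediction error for a given grid}
The upper bound does not require the linear model to be correct, and the levels in it may depend on the data.

\begin{Theorem}\label{thm:grid}
Let $\hat x$ be the output of Algorithm \ref{alg} with the MCP or SCAD penalty and levels $\lambda_1>\dots>\lambda_K\ge2\omega$.
\begin{enumerate}[(a)]
\item Let $b=f+\xi$, where $f\in\mathbb{R}^n$ is arbitrary and $\xi$ is $\omega$-admissible. Define $\leff$ by \eqref{leff} with any $\lambda_0\ge\max\{\lambda_1,\|A^Tb\|_\infty\}$. Then
\begin{equation}\label{oracle}
\|A\hat x-f\|_2^2+P_\omega(\hat x)\le\min_{y\in\mathbb{R}^p}\Big\{\|Ay-f\|_2^2+3\leff\|y\|_1\Big\}+2\varepsilon .
\end{equation}
\item If in addition $\lambda_j\ge\lambda_{j-1}/2$ for $j=1,\dots,K$, then $\leff\le\frac32\lambda_K$.
\item Fix the levels and a radius $R\ge\lambda_1$, and take $\lambda_0=2R$. There are a design $A$, a $2$-sparse signal with $\|x^\ast\|_1=R$, and an $\omega$-admissible $\xi$ in \eqref{model} such that
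\[
\|A(\hat x-x^\ast)\|_2^2\ge\frac{\leff R}{288\tau^2}-\frac{(K+1)\omega^2}{18}.
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Fix $y$. We append the level $\lambda_{K+1}=\omega$, which is used only in the analysis, and define
\[
\Phi_j=F_{\lambda_j}(x^{(j-1)})-L(y)-\varepsilon,\qquad j=1,\dots,K+1 .
\]
Since $L(0)-L(y)=b^TAy-\frac12\|Ay\|_2^2$, we have $\Phi_1\le\lambda_0\|y\|_1$. For $1\le j\le K$, apply Proposition \ref{transfer} to $x^{(j)}$ with $q=\lambda_{j+1}/\lambda_j$, and use the descent property in Proposition \ref{stop}. After division by $\lambda_{j+1}^2$, this gives
\begin{equation}\label{rec}
\frac{\Phi_{j+1}}{\lambda_{j+1}^2}\le\frac{\Phi_j}{\lambda_j^2}+\Big(\frac1{\lambda_{j+1}^2}-\frac1{\lambda_j^2}\Big)\Big(\frac54\lambda_j\|y\|_1-\frac12\|A(x^{(j)}-y)\|_2^2\Big).
\end{equation}
Sum over $j$ and discard the negative quadratic terms for $j<K$. We have
\[
\frac{\lambda_0}{\lambda_1^2}+\sum_{j=1}^K\lambda_j\Big(\frac1{\lambda_{j+1}^2}-\frac1{\lambda_j^2}\Big)=\frac{\leff}{\omega^2}
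\qquad\text{and}\qquad 1-\frac{\omega^2}{\lambda_K^2}\ge\frac34 .
\]
Multiplying the sum by $\omega^2$, we obtain
\begin{equation}\label{energy}
L(\hat x)-L(y)+P_\omega(\hat x)+\frac38\|A(\hat x-y)\|_2^2\le\frac54\leff\|y\|_1+\varepsilon .
\end{equation}
Expanding the squares shows that
\[
L(\hat x)-L(y)=\tfrac12\|A\hat x-f\|_2^2-\tfrac12\|Ay-f\|_2^2-\xi^TA(\hat x-y).
\]
By Proposition \ref{noise}(b), subadditivity and \eqref{cap},
\[
\xi^TA(\hat x-y)\le\tfrac18\|A(\hat x-y)\|_2^2+\tfrac12P_\omega(\hat x)+\tfrac12\omega\|y\|_1 .
\]
Insert the last two displays into \eqref{energy} and multiply by two:
\[
\|A\hat x-f\|_2^2+P_\omega(\hat x)\le\|Ay-f\|_2^2+\big(\tfrac52\leff+\omega\big)\|y\|_1+2\varepsilon .
\]
Since $\omega\le\lambda_K/2\le\leff/2$, this proves \eqref{oracle}.

(b) In this case $(\lambda_{j-1}-\lambda_j)/\lambda_j^2\le2(1/\lambda_j-1/\lambda_{j-1})$. The sum telescopes, so $\leff\le\lambda_K+2\omega^2/\lambda_K\le\frac32\lambda_K$.

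(c) For $j\le K$, put $h_j=2\tau\lambda_j$ and $w_j=\lambda_{j-1}-\lambda_j$. Put also $h_{K+1}=\omega$ and $w_{K+1}=\lambda_K$. Then $\sum_{j>l}w_j=\lambda_l$ for $0\le l\le K$. Let $N_j$ be the largest even integer not exceeding $Rw_j/(2h_j^2)$. Let $v$ consist of $K+1$ groups of entries, the $j$th group having $N_j$ entries equal to $h_j$. Then $\|v\|_2^2\le R\lambda_0/2=R^2$, and we take $A=B(v,R)$ with its attached signal. Let $\xi$ alternate between $\pm\omega/6$ on the signal rows and vanish on the last row. It is admissible by Proposition \ref{noise}(c).

Consider the level $\lambda_l$. On a group with $j\le l$ we have $|b_i|\ge\tau\lambda_l$, so $b_i-S_{\lambda_l}(b_i)=0$. On a group with $j>l$ we have $|b_i-S_{\lambda_l}(b_i)|\le|b_i|\le2h_j$. The last entry of $b$ is zero. Therefore
\[
\big|(a^\pm)^T(b-S_{\lambda_l}(b))\big|\le\frac2R\sum_{j>l}N_jh_j^2\le\sum_{j>l}w_j=\lambda_l .
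\]
All levels are blind, and Proposition \ref{trap} gives $A\hat x=S_{\lambda_K}(b)$. On the first $K$ groups the fit equals $b$, so the squared error is $\omega^2/36$ per row. On group $K+1$ we have $|b_i|\le\lambda_K$, so the fit is zero and the squared error is $\omega^2$ per row. The claim follows from
\[
\sum_{j=1}^{K+1}N_j\ge\frac R2\sum_{j=1}^{K+1}\frac{w_j}{h_j^2}-2(K+1)\ge\frac{R\leff}{8\tau^2\omega^2}-2(K+1).\qedhere
\]
\end{proof}

By (a) and (b), a geometric path that starts at $\|A^Tb\|_\infty$ with ratio at least $1/2$ satisfies the Lasso's oracle inequality, with constant $9/2$, simultaneously at all its levels above $2\omega$. This holds for every design and every $\tau$.

In the linear model with admissible noise, $\|x^\ast\|_1\le R$ and $R\ge\omega$, we have
\begin{equation}\label{lmax}
\|A^Tb\|_\infty\le R+\omega/4\le2R .
\end{equation}
So (a) applies with the same $\lambda_0$ as (c). If $R\ge\max\{\lambda_1,16\tau^2(K+1)\omega\}$ and $\varepsilon\le\omega^2$, the worst-case error of the grid is therefore $\leff R$, up to factors depending only on $\tau$. For example, a cold start at the customary level $\lambda_1=2\omega$ has $\leff\ge R/2$. Its worst-case error is of order $R^2$, like that of the zero estimator.

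\subsection{The optimal rate with $K$ levels}
The instance in Theorem \ref{thm:grid}(c) depends on the grid, so it leaves open whether data-driven levels can do better. We now construct one instance that is hard for all choices of $K$ levels. Put
\[
\gamma_K=1+\frac1{2^{K+1}-1}\le\frac43 .
\]

\begin{Theorem}\label{thm:K}
Consider the model \eqref{model} and Algorithm \ref{alg} with the MCP or SCAD penalty. Let $K\ge1$ and $u=R/\omega>2$.
\begin{enumerate}[(a)]
\item Put $G=\max\{1,\|A^Tb\|_\infty/(2\omega)\}^{\gamma_K-1}$, and use the levels
\begin{equation}\label{optgrid}
\lambda_{K+1-m}=2^mG^{2^m-1}\omega,\qquad m=1,\dots,K,
\end{equation}
which do not require knowledge of $R$. For every design, every $x^\ast$ with $\|x^\ast\|_1\le R$, and every $\omega$-admissible $\xi$,
\[
\|A(\hat x-x^\ast)\|_2^2\le12\,\omega^2u^{\gamma_K}+2\varepsilon .
\]
\item Suppose that $u\ge(16\tau)^{2^{K+1}}$, $n\ge u^2$ and $p\ge n+2K+2$. There are $A\in\mathbb{R}^{n\times p}$, a $(2K+2)$-sparse $x^\ast$ with $\|x^\ast\|_1\le R$, and an $\omega$-admissible $\xi$ such that
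\[
\inf_{\lambda_1,\dots,\lambda_K>0}\|A(\hat x-x^\ast)\|_2^2\ge\frac{\omega^2}{72}\Big(\frac u{16\tau}\Big)^{\gamma_K}.
\]
The levels in the infimum need not be decreasing.
\item Under the assumptions of (b), with the same $A$ and $x^\ast$, let $\xi\sim N(0,\sigma^2I)$, where $\sigma$ and $\omega$ are related by \eqref{omega}. With probability at least $1-\delta-(K+1)e^{-u/32}$,
\[
\inf_{\lambda_1,\dots,\lambda_K>0}\|A(\hat x-x^\ast)\|_2^2\ge\frac{\sigma^2}{4}\Big(\frac u{16\tau}\Big)^{\gamma_K}.
\]
\item Let $C\ge25$ and $\varepsilon\le\omega^2$. Let $K^\ast$ be the least $K$ for which some rule for choosing $K$ levels guarantees $\|A(\hat x-x^\ast)\|_2^2\le C\omega R$ on all the instances in (a). Then $K^\ast=\log_2\log u+O(1)$, where the implied constant depends only on $C$ and $\tau$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(a) Extend \eqref{optgrid} to $m=0$ and $m=K+1$. The resulting sequence is decreasing, with $\lambda_0\ge\|A^Tb\|_\infty$, $\lambda_K=2G\omega\ge2\omega$ and $\lambda_{K+1}=\omega$. Moreover,
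\[
\leff\le\omega^2\sum_{j=1}^{K+1}\frac{\lambda_{j-1}}{\lambda_j^2}=\omega\sum_{m=1}^{K+1}\frac{2^mG^{2^m-1}}{4^{m-1}G^{2^m-2}}\le4G\omega .
\]
By \eqref{lmax}, $G\le u^{\gamma_K-1}$. Apply \eqref{oracle} with $f=Ax^\ast$ and $y=x^\ast$.

\smallskip
(b) We build $K+1$ blocks at separated scales. Each block is fitted badly unless some level falls in its own range of scales.

\emph{Step 1: the scales.} Let $N$ be the largest even integer not exceeding $(u/(16\tau))^{\gamma_K}$. The assumption on $u$ gives $(u/(16\tau))^{\gamma_K-1}\ge16\tau$, and so
\begin{equation}\label{N}
N\ge\frac12\Big(\frac u{16\tau}\Big)^{\gamma_K}\ge\frac u2 .
\end{equation}
Starting from $h_1=\omega$, define for $m=1,\dots,K+1$
\[
r_m=2^{-m}R,\qquad t_m=\frac{Nh_m}{r_m},\qquad H_m=t_mh_m,\qquad h_{m+1}=4\tau H_m .
\]
Then $t_1=2N/u\ge1$ and $t_{m+1}=8\tau t_m^2$. Thus $t_m$ is increasing, and
\[
8\tau t_m=(16\tau N/u)^{2^{m-1}}.
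\]
The inequality $N\le(u/(16\tau))^{\gamma_K}$ is equivalent to $(16\tau N/u)^{2^{K+1}}\le N$. It follows that $1\le t_m^2\le N$ for all $m\le K+1$. Consequently
\begin{equation}\label{scales}
\omega\le h_m\le H_m\qquad\text{and}\qquad Nh_m^2\le r_m^2 .
\end{equation}
Since $2H_m=h_{m+1}/(2\tau)$, the open intervals
\[
J_m=\big(h_m/(2\tau),\,2H_m\big),\qquad m=1,\dots,K+1,
\]
are pairwise disjoint.

\emph{Step 2: the instance.} By \eqref{scales}, the blocks $B(h_m\mathbf 1_N,r_m)$ are well defined. Place them on disjoint sets of rows. There is room for this, because $K+1\le u^{2/3}$ and $N+1\le u^{4/3}$. Give each unused row its standard basis vector, and list all $n$ basis vectors first. They are followed by the $2K+2$ columns $a_m^\pm$ of the blocks, and then by copies of $a_1^+$ until there are $p$ columns. Let $x^\ast$ have coefficient $r_m/2$ on each $a_m^\pm$ and zero elsewhere. Then $\|x^\ast\|_1=\sum_mr_m\le R$. Columns of different blocks have disjoint supports, so a sweep acts on each block separately.

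\emph{Step 3: levels outside $J_m$ are blind for block $m$.} Let $\xi$ be any vector with $\|A^T\xi\|_\infty\le\omega/4$. In particular, $|\xi_i|\le\omega/4$ for all $i$. On the signal rows of block $m$ we then have $\frac34h_m\le b_i\le\frac54h_m$, and on its last row $|b_i|\le\omega/4$.

If $\lambda\le h_m/(2\tau)$, then $S_\lambda(b_i)=b_i$ on the signal rows. Within the block, $b-S_\lambda(b)$ is thus supported on the last row, where its modulus is at most $\lambda$ by \eqref{thr}. Hence $\lambda$ is blind.

If $\lambda\ge2H_m$, then $S_\lambda(b)=0$ on the whole block by \eqref{scales}. Also
\[
|(a_m^\pm)^Tb|\le\frac{Nh_m^2}{r_m}+\frac\omega4=H_m+\frac\omega4\le\lambda ,
\]
so $\lambda$ is again blind.

\emph{Step 4: conclusion.} Any $K$ levels miss at least one of the $K+1$ intervals, say $J_m$. By Proposition \ref{trap} and Step 3, the final fit on the signal rows of block $m$ is either $b$ or zero. The error in such a row $i$ is then $|\xi_i|$ or $h_m$, and $h_m\ge|\xi_i|$. Writing $Q_m$ for the set of signal rows of block $m$, we have proved that
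\begin{equation}\label{point}
\inf_{\lambda_1,\dots,\lambda_K>0}\|A(\hat x-x^\ast)\|_2^2\ge\min_m\sum_{i\in Q_m}\xi_i^2\qquad\text{whenever }\|A^T\xi\|_\infty\le\frac\omega4 .
\end{equation}
Now let $\xi$ alternate between $\pm\omega/6$ on each $Q_m$ and vanish elsewhere. It is admissible by Proposition \ref{noise}(c), taking as groups the sets $Q_m$ and the remaining single rows. The right side of \eqref{point} equals $N\omega^2/36$, and \eqref{N} gives the claim.

\smallskip
(c) By Proposition \ref{noise}(a), the condition in \eqref{point} holds with probability at least $1-\delta$. Lemma 1 of \cite{lm} gives $\mathbb{P}(\chi_N^2\le N-2\sqrt{Ns})\le e^{-s}$ for $s>0$. With $s=N/16$ and a union bound, all $K+1$ sums in \eqref{point} are at least $N\sigma^2/2$, except with probability at most $(K+1)e^{-N/16}$. Use \eqref{N} again.

\smallskip
(d) For $K=\lceil\log_2\log_2u\rceil$ we have $u^{\gamma_K-1}\le2$. Then (a) bounds the error by $24\omega R+2\omega^2\le25\omega R$, so $K^\ast\le\lceil\log_2\log_2u\rceil$. Conversely, suppose that $K$ levels suffice. Either $u<(16\tau)^{2^{K+1}}$, or (b) applies and gives $u^{\gamma_K-1}\le72C(16\tau)^{4/3}$. In both cases,
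\[
\log u\le2^{K+1}\log\big(72C(16\tau)^{4/3}\big),
\]
which is the required lower bound on $K$.
\end{proof}

Table \ref{tab} follows from (a), (c) and Proposition \ref{noise}(a), with $R=\sqrt n$, $\sigma=1$ and $\delta=1/n$.

\begin{Remark}
The lower bounds are not caused by slow convergence or by our stopping test. On the badly fitted block, CD reaches a fixed point in one sweep at each level, and further sweeps change nothing. The upper bounds use only descent and the stopping test, so they hold for any solver with those two properties.
\end{Remark}

\section{Conclusion}
Warm-started CD for MCP/SCAD penalized least squares keeps the Lasso's slow-rate guarantee on every design with normalized columns. The number of levels determines its worst-case statistical rate: $K$ levels lose the factor $(R/\omega)^{1/(2^{K+1}-1)}$, and $\log_2\log(R/\omega)+O(1)$ levels are necessary and sufficient to remove the loss.

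The results have three limitations. For Gaussian noise the exponent is exact, but the upper and lower bounds differ by a factor of order $\log(3p/\delta)$. The lower bounds concern cyclic CD from zero with a fixed $\tau$, and do not cover schemes that start from a Lasso solution, such as that of \cite{sparsenet}. Finally, we have counted levels rather than sweeps. We do not know whether polynomially many cyclic sweeps per level suffice for \eqref{oracle} on every design.

\end{document}
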